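# The exact convergence rate of noisy Expected Improvement in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) is routinely applied to noisy problems with hundreds of variables. Its known convergence rates, however, become informative only after a number of evaluations exponential in the dimension $d$. We determine its behavior at polynomial budgets. The objective is drawn from a squared exponential Gaussian process on a wide domain, and the initial design consists of coordinate vectors whose number does not depend on $d$.

First, classical EI, which improves on the best noisy observation, reaches the value $(t\sqrt{3\log t}/\sigma)^{1/3}$ after $t$ evaluations, with this exact constant, until the value is of order $\sqrt d$. The optimal order is $\sqrt t$. Second, the incumbent sets the exponent. Shifted incumbents realize every exponent in $(1/4,1/2]$, and a small relative shift attains the optimal order. Third, the posterior-mean incumbents usually preferred under noise can be polynomially slower than the best observation.

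## 1. Introduction

Bayesian optimization (BO) fits a Gaussian process (GP) to past evaluations of an expensive function and maximizes an acquisition function to choose the next evaluation. We write the problem as
$$\underset{x\in\mathcal X}{\text{maximize}}\ f(x),\qquad \mathcal X\subset\mathbb R^d\ \text{compact}.$$
Our prior is symmetric, so minimization is equivalent. Expected improvement [1] scores a point by the expected amount by which it exceeds a reference value, the *incumbent*. We call the resulting algorithm GP-EI.

One line of work studies GP-EI in fixed dimension. Bull [2] proved rates for exact evaluations. Wang, Wang, Chiang and Petra [3] considered an objective drawn from the GP prior, Gaussian noise, and the best observation $y_t^+$ as both incumbent and measure of progress. For the squared exponential (SE) kernel they give the rate $t^{-1/2}\log^{(d+1)/2}t$. The sequel [4] proves that two posterior-mean incumbents have no regret, and obtains only a weaker alternative for $y_t^+$. A wider family of incumbents is studied in [5]. These bounds address very large budgets. For example, $t^{-1/2}\log^{(d+1)/2}t\ge1$ whenever $16\le t\le e^d$.

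A second line of work concerns high dimension. Experiments show that standard BO can succeed there and often behaves like a local search [6,7]. Hvarfner, Hellsten and Nardi [6] prove a one-step locality bound for EI when the observations are uncorrelated. Guarantees polynomial in $d$ are known for explicitly local algorithms [8,9]. Benning and Döring [10] show that gradient methods make asymptotically deterministic progress on high-dimensional GPs over a fixed number of steps. To our knowledge, no rate has been published for noisy GP-EI at budgets polynomial in $d$.

We therefore take the algorithm, prior and measure of progress of [3], and ask how fast $y_t^+$ improves uniformly in $d$. Under the assumptions of Section 2.3 we obtain three results.

First, we find the exact rate (Theorem 4.5). With high probability,
$$y_t^+\approx f(x_t)\approx\Big(\frac{t\sqrt{3\log t}}{\sigma}\Big)^{1/3}$$
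for all $t$ between a constant and a small multiple of $d^{3/2}/\sqrt{\log d}$. Classical GP-EI thus reaches values of order $\sqrt d$ with $\Theta(d^{3/2}/\sqrt{\log d})$ evaluations, whereas the optimal number is $\Theta(d)$.

Second, we find the exact rate for shifted incumbents (Theorem 4.6). Multiplying the best posterior mean by $1+\lambda$, with $\lambda$ a small constant, gives the optimal order.

Third, with a posterior-mean incumbent, GP-EI gains almost nothing over an initial design of $T_0$ points during $T_0^{2-\varepsilon}$ iterations (Theorem 4.7). In this regime the upward bias of the best observation is an advantage.

The mechanism can be described heuristically. The posterior mean resembles one Gaussian bump of height $m$. A point at distance $h$ from its peak has mean about $m-mh^2/2$ and standard deviation about $h$. If the incumbent is $m+\Delta$, then EI chooses $h^2\approx2\Delta/m$. Each evaluation adds about $h^2/\sigma^2$ to $m^2$, so
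$$\frac{dm}{dt}\approx\frac{\Delta}{\sigma^2m^2}.$$
A new best observation requires a noise of size $2\Delta$, and the best observation must keep pace with $m$. This forces $e^{-2\Delta^2/\sigma^2}\approx m^{-2}$, that is, $\Delta\approx\sigma\sqrt{\log m}$. The main work is to prove that the single bump persists.

The step-size calculation resembles the analysis of evolution strategies on a noisy sphere, where Arnold and Beyer [11] found that an overvalued parent can help. Climbing a Gaussian field along unexplored directions is the idea behind Subag's algorithm [12]. Shifting the target of an improvement criterion is an old practical device [13,14].

Section 2 fixes the model, and Section 3 analyzes a single iteration. Section 4 proves the rates. Section 5 illustrates them, and Section 6 concludes.

## 2. Bayesian optimization and expected improvement

### 2.1. Gaussian process

We measure distance in length scales and take $k(x,x')=e^{-|x-x'|^2/2}$. Let $H$ be its reproducing kernel Hilbert space on $\mathbb R^d$, and put $k_x=k(\cdot,x)$. The observations are $y_t=f(x_t)+\epsilon_t$, with noise variance $\sigma^2$. The first $t$ of them generate $\mathcal F_t$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$.

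The posterior has mean $\mu_t\in H$ and variance $\sigma_t^2(x)=\langle k_x,\Sigma_tk_x\rangle$, where $\Sigma_t$ is an operator on $H$. Initially $\mu_0=0$ and $\Sigma_0=I$. Put
$$s_t=\sigma_t(x_{t+1}),\qquad \tilde s_t^2=s_t^2+\sigma^2,\qquad q_t=s_t^2/\tilde s_t^2,\qquad w_t=\Sigma_tk_{x_{t+1}}/\tilde s_t .$$
Gaussian conditioning gives
$$y_{t+1}=\mu_t(x_{t+1})+\tilde s_tZ_{t+1},\qquad \mu_{t+1}=\mu_t+Z_{t+1}w_t,\qquad \Sigma_{t+1}=\Sigma_t-w_t\otimes w_t,\tag{2.1}$$
where $Z_{t+1}$ is standard normal and independent of $\mathcal F_t$. Since $0\preceq\Sigma_t\preceq I$,
$$\|w_t\|^2\le q_t\le\frac1{1+\sigma^2},\qquad w_t(x)^2\le q_t\sigma_t^2(x),\qquad \sum_tw_t(x)^2\le1.\tag{2.2}$$

### 2.2. Expected improvement

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. For an incumbent $\xi_t$,
$$EI_t(x)=\mathbb E_t(f(x)-\xi_t)_+=\sigma_t(x)\,\tau\Big(\frac{\mu_t(x)-\xi_t}{\sigma_t(x)}\Big).$$
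Write $y_t^+=\max_{i\le t}y_i$, observed at $x_t^+$, and $\mu_t^+=\max_{\mathcal X}\mu_t$. We consider three rules.

- **(I) Best observation:** $\xi_t=y_t^+$. This is the algorithm of [3].
- **(II) Shifted incumbent:** $\xi_t=\mu_t^++\lambda\max(\mu_t^+,1)^a$, with $\lambda>0$ and $-1<a\le1$.
- **(III) Posterior mean:** any $\mathcal F_t$-measurable $\xi_t\le\mu_t^+$. This includes both posterior-mean incumbents of [4].

**Algorithm 1 (GP-EI).**

1. Evaluate $f$ at the first $T_0$ standard basis vectors $e_1,\dots,e_{T_0}$.
2. For $t=T_0,T_0+1,\dots$, choose $x_{t+1}\in\operatorname{argmax}_{\mathcal X}EI_t$, observe $y_{t+1}$ and apply (2.1).

Ties may be broken in any measurable way.

### 2.3. Additional background

**Assumption 2.1.** The objective is a sample of $GP(0,k)$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.

**Assumption 2.2.** The compact set $\mathcal X$ contains the ball $B(0,5+2\log d)$.

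After centering and rescaling, this covers the cube $[0,r]^d$ with any length scale up to $r/(10+4\log d)$.

Differentiating the kernel gives $\|k_x\|=1$ and, for unit directions $e$,
$$\|\partial_ek_x\|=1,\qquad\|\partial_e^2k_x\|=\sqrt3,\qquad\|\partial_e^3k_x\|=\sqrt{15}.$$
Hence the derivatives of $g\in H$ up to order three have operator norm at most an absolute constant times $\|g\|$. Also, $\sigma_t$ is $1$-Lipschitz and the Hessian of $\sigma_t^2$ is bounded by an absolute constant. All Taylor expansions below use these dimension-free bounds. The same computation shows that each of the families
$$(\partial_ik_x)_{i\le d},\qquad \big((\partial_i^2k_x+k_x)/\sqrt2\big)_{i\le d}\tag{2.3}$$
is orthonormal.

We also use the standard Gaussian martingale inequality. If $\chi_j$ is $\mathcal F_j$-measurable and $\sum_j\chi_j^2\le V$ for a constant $V$, then
$$\mathbb P\Big\{\sup_t\Big|\sum_{j<t}\chi_jZ_{j+1}\Big|>r\sqrt V\Big\}\le2e^{-r^2/2}.\tag{2.4}$$

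## 3. Preliminary results

Call $m_t=\sup_{\mathbb R^d}\mu_t$ the *height*. When it is positive it is attained, and we fix a measurable maximizer $\hat x_t$. Define
$$\eta_t=\sigma_t(\hat x_t),\qquad A_t=-\nabla^2\mu_t(\hat x_t),\qquad \alpha_t=w_t(\hat x_t),\qquad v_t=\nabla w_t(\hat x_t),$$
$$\Delta_t=\xi_t-m_t,\qquad b_t=\xi_t-\mu_t(x_{t+1})\ge\Delta_t .$$
We drop the index $t$ when it is fixed.

The analysis uses a tolerance $\omega$ and a scale $M\le\omega\sqrt d$, with the following conventions.

- The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\sigma$.
- The tolerance $\omega$ is sufficiently small in terms of $\sigma$.
- The scale $M$ is sufficiently large in terms of $\sigma$, $\omega$ and the rule. Exponents $c'>0$ may depend on these three.
- The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in $d$.

Put $a=0$ for rule (I). For rule (III), let $a\in(-1,0)$ be an auxiliary parameter. Let $\bar\Delta$ equal $2\log^2M$, $3\lambda M^a$ and $M^a$ for rules (I), (II) and (III), respectively. Set
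$$\bar h=(\bar\Delta/M)^{1/2},\qquad \kappa=\bar h^{(1+a)/16},\qquad \bar\eta=\kappa^2\bar h,\qquad \Pi=M\kappa^4\bar h .$$
If $a=1$, assume $3\lambda\le\omega^{32}$. Then
$$\bar h\le\kappa^8,\qquad \kappa\le\omega^2,\qquad \Pi\ge M^{c'}.\tag{3.1}$$
The last bound holds because $\Pi$ is at least of order $M^{(1+a)(3+a)/8}$.

### 3.1. EI properties

We first reduce EI to an upper confidence bound. The linear minorant in the proof is also used in [15].

**Lemma 3.1.** *Let $z=-b/s$ and $\beta=\phi(z)/\Phi(z)$. Then $x_{t+1}$ maximizes $\mu+\beta\sigma_t$ over $\mathcal X$. Moreover $b\le\beta s$, and $\beta s\le b+s$ if $\beta\ge1$.*

*Proof.* The function $(p,r)\mapsto\mathbb E(p+rZ)_+$ is convex, with gradient $(\Phi(p/r),\phi(p/r))$. So for $x\in\mathcal X$,
$$0\ge EI_t(x)-EI_t(x_{t+1})\ge\Phi(z)\big(\mu(x)-\mu(x_{t+1})\big)+\phi(z)\big(\sigma_t(x)-s\big).$$
Next, $\beta s-b=s\tau(z)/\Phi(z)>0$. If $\beta\ge1$ then $z<0$, and $\tau(z)<\Phi(z)$ for $z<0$ by [3, Lemma 3.3]. ∎

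**Definition 3.2.** A time $t$ is *regular* at scale $M$ if:

- (R1) $M/2\le m\le3M$, $\|\mu\|^2\le9M^2$ and $\operatorname{tr}(I-\Sigma)\le9M^2$;
- (R2) $\mu\le m\,k_{\hat x}+3\sqrt\omega M$ on $\mathbb R^d$;
- (R3) $\Delta\le\bar\Delta$ and $B(\hat x,1)\subset\mathcal X$.

**Lemma 3.3.** *At a regular time, $A\succeq(1-C\omega^{1/6})mI$ and*
$$\mu(x)\le m-cM\min(|x-\hat x|,1)^2\qquad\text{for all }x.\tag{3.2}$$

*Proof.* The function $\psi=\mu-mk_{\hat x}$ has norm at most $6M$. Its value and gradient vanish at $\hat x$. For a unit vector $e$, (R2) and Taylor's formula give
$$\tfrac12r^2\partial_e^2\psi(\hat x)\le3\sqrt\omega M+CMr^3.$$
Take $r=\omega^{1/6}$ and use $A=mI-\nabla^2\psi(\hat x)$ to get the first claim. Taylor's formula then gives (3.2) within some absolute distance $r_0$ of $\hat x$. Beyond that distance, (R2) gives $\mu\le me^{-r_0^2/2}+3\sqrt\omega M\le m-cM$. ∎

At a regular time put
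$$u=x_{t+1}-\hat x,\qquad h=\beta/m,\qquad G=v^TA^{-1}v\le Cq/M.$$
When $\eta\le2\bar\eta$, we call the step *wide* if $h\ge\kappa\bar h$ and *narrow* otherwise.

**Lemma 3.4.** *At a regular time the following hold.*

*(a) $h\le C\bar h$, $|u|\le Ch$ and $\eta\le s\le\eta+Ch$.*

*(b) If $\eta\ge\bar\eta$, then $\alpha^2\ge c_1\eta^4$, where $c_1>0$ depends only on $\sigma$.*

*(c) A narrow step has $q\le C\kappa^2\bar h^2$ and $b\le C\kappa^2\bar\Delta$.*

*(d) A wide step has*
$$mG\ge(1-C\omega^2)q,\qquad b=\big(2+O(\omega^{1/12})\big)\Delta,\qquad q=\big(1+O(\omega^{1/12})\big)\frac b{\sigma^2m}.$$

The error $\omega^2$ in the first bound of (d) is much smaller than the tolerance in (R2). This is what will allow regularity to persist.

*Proof.* Let $U=\mu(x_{t+1})+\beta s$ and $p=\Sigma^{1/2}k_{\hat x}$, so that $\|p\|=\eta$.

We first find an almost unexplored direction. By (2.3) and (R1),
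$$\sum_{i\le d}\Big[1-\|\Sigma^{1/2}\partial_ik_{\hat x}\|^2+(m-A_{ii})^2\Big]\le\operatorname{tr}(I-\Sigma)+2\|\mu\|^2\le27\omega^2d.$$
Choose $i$ whose summand is at most $27\omega^2$. Choose $e=\pm e_i$ so that $\langle p,\Sigma^{1/2}\partial_ek_{\hat x}\rangle\ge0$. Comparing $x_{t+1}$ with $\hat x+re$ in Lemma 3.1 gives
$$U\ge m+(1-C\omega^2)\beta r-(1+C\omega^2)\frac{mr^2}2,\qquad0\le r\le\omega^2.\tag{3.3}$$

(a) Comparing with $\hat x$ gives $U\ge m+\beta\eta$. Hence $s\ge\eta$, and by (3.2),
$$cM\min(|u|,1)^2\le\beta(s-\eta)\le\beta\min(|u|,1).$$
So $\min(|u|,1)\le C\beta/M$ and $s\le\eta+C\beta/M$.

It remains to show $\beta\le CM\bar h$. This is clear if $\beta<2$, because $M\bar h\ge\Pi$. If $\beta\ge2$, Lemma 3.1 gives $U=\xi-b+\beta s\le m+\bar\Delta+s$. Average the bound $U\ge m+\beta\eta$ with (3.3) at $r=\bar h$. We obtain
$$\tfrac12\beta\eta+\tfrac14\beta\bar h\le CM\bar h^2+\eta+C\beta/M .$$
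The last two terms are absorbed by the left side, which proves (a).

(b) Let $p'=\Sigma^{1/2}\partial_uk_{\hat x}$, where $\partial_u=u\cdot\nabla$. Then
$$\Sigma^{1/2}k_{\hat x\pm u}=p\pm p'+O(h^2).\tag{3.4}$$
The means at $\hat x+u$ and $\hat x-u$ differ by $O(Mh^3)$. Lemma 3.1 therefore gives $\sigma_t(\hat x-u)\le s+Ch^2$. By (3.4), $\|p-p'\|\le\|p+p'\|+Ch^2$, so $\langle p,p'\rangle\ge-Ch^2(\eta+h)$. Using $\eta\ge\kappa^2\bar h$ and (3.1),
$$\tilde s\alpha=\langle p,\Sigma^{1/2}k_{\hat x+u}\rangle\ge\eta^2-C\bar h^2(\eta+\bar h)\ge(1-C\kappa^4)\eta^2 .$$

(c) By (a), $s\le C\kappa\bar h$. Now use $q\le s^2/\sigma^2$ and $b\le mhs$.

(d) Let $\rho=(u^TAu/(mh^2))^{1/2}$. Taylor's formula gives
$$m-\mu(x_{t+1})=mh^2\big(\rho^2/2+O(h)\big).\tag{3.5}$$
Combining this with (3.3) at $r=h$ yields
$$s/h\ge(1+\rho^2)/2-C\omega^2\ge\rho-C\omega^2.\tag{3.6}$$
On the other hand, $s\le\eta+|u|$, $\eta\le2\kappa h$ and Lemma 3.3 give $s/h\le\rho+C\omega^{1/6}$. Hence $(\rho-1)^2\le C\omega^{1/6}$, and both $\rho$ and $s/h$ equal $1+O(\omega^{1/12})$.

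Since $\beta\ge\Pi/2$, Lemma 3.1 gives $b=(1+O(\omega^{1/12}))mh^2$. The formulas for $b$ and $q$ follow from (3.5) and the identity $\Delta=b-(m-\mu(x_{t+1}))$.

Finally, (3.4) gives
$$\tilde s\,v\cdot u=\langle\Sigma^{1/2}k_{\hat x+u},p'\rangle\ge s^2-s\eta-Csh^2\ge(1-C\omega^2)s^2.$$
By the Cauchy–Schwarz inequality and (3.6),
$$mG\ge\frac{m(v\cdot u)^2}{u^TAu}\ge(1-C\omega^2)\,q\,\frac{s^2}{\rho^2h^2}\ge(1-C\omega^2)q.\qquad∎$$

### 3.2. Characterizations of the posterior mean

**Lemma 3.5.** *Let $t$ be regular and $Z=Z_{t+1}$. For every value of $Z$,*
$$m_{t+1}-m_t\ge\nu_{t+1}:=\alpha Z+\tfrac12GZ^2-C|Z|^3q/M^2.\tag{3.7}$$
*There is an $\mathcal F_t$-measurable $\chi_t$, with $|\chi_t|\le C\eta\sqrt q/M$, such that whenever $|Z|\le\log M$,*
$$\eta_{t+1}^2\le\eta^2-\alpha^2+\chi_tZ+CZ^2q/M^2.\tag{3.8}$$

*Proof.* We have $|A^{-1}v|\le C\sqrt q/M$. Evaluating $\mu+Zw$ at $\hat x+ZA^{-1}v$ and expanding gives (3.7).

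Now let $|Z|\le\log M$ and $\upsilon=\hat x_{t+1}-\hat x$. By (3.2) and the optimality of $\hat x_{t+1}$,
$$cM\min(|\upsilon|,1)^2\le Z\big(w(\hat x_{t+1})-w(\hat x)\big)\le2|Z|\sqrt q\min(|\upsilon|,1).$$
So $|\upsilon|\le C|Z|\sqrt q/M$. The equation $\nabla\mu_{t+1}(\hat x_{t+1})=0$ then gives $\upsilon=ZA^{-1}v+O(Z^2q/M^2)$.

The function $\sigma_{t+1}^2=\sigma_t^2-w^2$ is $\mathcal F_t$-measurable. At $\hat x$ it equals $\eta^2-\alpha^2$ and has gradient of norm at most $2\eta$. Expanding it proves (3.8), with $\chi_t=\nabla\sigma_{t+1}^2(\hat x)\cdot A^{-1}v$. ∎

The next condition will be restored each time the height doubles.

**Definition 3.6.** A time $t$ is a *checkpoint of height* $M=m_t$ if:

- (C1) $\|\mu_t\|^2\le5M^2$ and $\operatorname{tr}(I-\Sigma_t)\le5M^2$;
- (C2) some $g\in H$ satisfies $\|g\|^2\le(1+\omega)M^2$ and $\mu_t\le g+\omega M$ on $\mathbb R^d$;
- (C3) under rule (I), $0\le y_t^+\le M+\log^2M$.

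**Lemma 3.7.** *Let $\Lambda=1-e^{-1}+\sigma^2$. As $T_0\to\infty$, uniformly in $d\ge T_0$,*
$$m_{T_0}=(1+o_P(1))\,e^{-1}\sqrt{T_0/\Lambda}.$$
*With probability tending to one, $T_0$ is a checkpoint, $|\hat x_{T_0}|\le2$, and $0\le y_{T_0}^+\le m_{T_0}\le\sqrt{T_0}$.*

*Proof.* Write $n=T_0$. The kernel matrix is $K=(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^T$, and $\mu_n=\sum_i\zeta_ik_{e_i}$ with $\zeta\sim\mathcal N(0,(K+\sigma^2I)^{-1})$. Thus
$$|\zeta|^2=(1+o_P(1))n/\Lambda,\qquad \sum_i\zeta_i=O_P(1),\qquad \max_i|\zeta_i|=O_P(\sqrt{\log n}).$$
Regard $\zeta$ as a vector in $\mathbb R^d$. We have $k_{e_i}(x)=e^{-(1+|x|^2)/2}e^{x\cdot e_i}$ and $\sum_i|e^{x\cdot e_i}-1-x\cdot e_i|\le e^{|x|}$. Therefore, uniformly in $x$,
$$\mu_n(x)=e^{-(1+|x|^2)/2}\,\zeta\cdot x+O_P(\sqrt{\log n}).$$
By the inequality $z\le e^{z-1}$, the main term is at most $g(x)$, where $g=e^{-1}|\zeta|\,k_{\zeta/|\zeta|}$. Equality holds at $x=\zeta/|\zeta|$. This gives the formula for $m_n$, condition (C2), and $|\hat x_n-\zeta/|\zeta||=o_P(1)$.

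Both $\|\mu_n\|^2=\zeta^TK\zeta$ and $\operatorname{tr}(I-\Sigma_n)=\operatorname{tr}K(K+\sigma^2I)^{-1}$ equal $(e^2-e+o_P(1))m_n^2$. Since $e^2-e<5$, (C1) follows. Finally, the $y_i$ are equicorrelated normal variables, so $y_n^+\to\infty$ in probability and $y_n^+=O_P(\sqrt{\log n})$. ∎

## 4. Convergence analysis for GP-EI

Section 4.1 follows the algorithm from one checkpoint to the next. Section 4.2 joins these stretches to obtain the rates.

### 4.1. Doubling the height

We start at a checkpoint of height $M$, relabel it as time $0$, and condition on the past. We assume $B(\hat x_0,3)\subset\mathcal X$. "With high probability" means with probability at least $1-M^{-c'}$. With $g$ from (C2), put
$$Q_t=\sum_{j<t}q_j,\qquad g_t=g+\mu_t-\mu_0,\qquad n_0=\lceil1/(c_1\bar\eta^2)\rceil .$$
Then $\mu_t\le g_t+\omega M$ for every $t$. Also $n_0=o(M^2)$, because $1/\bar\eta\le M/\Pi$.

**Lemma 4.1.** *Let $S\le M^4$ be a stopping time such that every $j<S$ is regular and $Q_S\le3M^2+1$. With high probability, the following hold for all $t\le S$.*

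*(a) $m_t\ge m_j-\log M$ for all $j\le t$. If $t\ge1$, then $|Z_t|\le\log M$ and $|y_t-m_t|\le\omega M$.*

*(b) $\eta_t\le2\bar\eta$ if $t\ge n_0$.*

*(c) If $m_t^2\ge M^2+Q_t-\omega M^2/2$, then $t$ is regular and*
$$|m_t^2-M^2-Q_t|\le C\omega M^2,\qquad\|g_t\|^2\le m_t^2+2\omega M^2,\qquad|\hat x_t-\hat x_0|\le2 .$$

*Proof.* We apply (2.4) with $r=\log M$ at most $CM^8$ times. The total failure probability of these applications is at most $1/M$.

(a) Apply (2.4) to each $Z_t$, and to
$$\mu_t(\hat x_j)-m_j=\sum_{j\le i<t}w_i(\hat x_j)Z_{i+1},$$
where $V=1$ by (2.2). This gives $|Z_t|\le\log M$ and
$$m_t\ge\mu_t(\hat x_j)\ge m_j-\log M.\tag{4.1}$$
Lemma 3.4(a) gives $m_{t-1}-\mu_{t-1}(x_t)\le CM\bar h^2$. Also $|m_t-m_{t-1}|\le|Z_t|$. Hence $|y_t-m_t|\le CM\bar h^2+C\log M\le\omega M$.

(b) Suppose $j<S$ and $\eta_j\ge\bar\eta$. Then $\sqrt{q_j}\le C\eta_j/\kappa^2$. By (3.8), Lemma 3.4(b) and the convexity of $1/x$,
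$$\eta_{j+1}^{-2}\ge\eta_j^{-2}+c_1-\frac{\chi_j}{\eta_j^4}Z_{j+1}-\frac{C\log^2M}{\Pi^2},\qquad \frac{|\chi_j|}{\eta_j^4}\le\frac C{\Pi\bar\eta}.$$
For each pair $i<t$, apply (2.4) to the sum of the terms $\chi_jZ_{j+1}/\eta_j^4$ over such $j\in[i,t)$. Its absolute value is at most
$$\frac{C\sqrt{t-i}\,\log M}{\Pi\bar\eta}\le\frac{c_1(t-i)}4+\frac1{4\bar\eta^2}.$$
So whenever $\eta_j\ge\bar\eta$ throughout $[i,t)$,
$$\eta_t^{-2}\ge\eta_i^{-2}+\tfrac12c_1(t-i)-\tfrac14\bar\eta^{-2}.\tag{4.2}$$
If instead $\eta_j<\bar\eta$, then $q_j\le C\bar h^2$, and (3.8) gives $\eta_{j+1}^2\le(1+C\log^2M/\Pi)\bar\eta^2\le2\bar\eta^2$.

Given $t\ge n_0$, take the least $i\le t$ such that $\eta_j\ge\bar\eta$ on $[i,t)$. Either $i=0$, or $\eta_i^2\le2\bar\eta^2$. In both cases (4.2) gives $\eta_t^{-2}\ge\bar\eta^{-2}/4$.

(c) By (2.1) and (2.2),
$$\mathbb E_j\langle g_{j+1},\Sigma_{j+1}g_{j+1}\rangle\le\langle g_j,\Sigma_jg_j\rangle-\langle g_j,w_j\rangle^2+q_j .$$
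Summing gives $\mathbb E\sum_{j<S}\langle g_j,w_j\rangle^2\le CM^2$. Next,
$$\|g_{j+1}\|^2-\|g_j\|^2=\|w_j\|^2+2Z_{j+1}\langle g_j,w_j\rangle+(Z_{j+1}^2-1)\|w_j\|^2 .$$
The last two terms sum to a martingale whose variance at $S$ is at most $CM^2$. By Doob's inequality, with probability at least $1-C/M$,
$$\|g_t\|^2\le\|g\|^2+Q_t+M^{3/2}\qquad\text{for all }t\le S.\tag{4.3}$$
The same argument with $\mu_0$ in place of $g$ gives $\|\mu_t\|^2\le9M^2$. Also $\operatorname{tr}(I-\Sigma_t)\le5M^2+Q_t\le9M^2$.

Now assume the lower bound on $m_t^2$. Together with (4.3) and $m_t\le\|g_t\|+\omega M$, it gives the first two inequalities in (c). In particular $0.9M\le m_t\le2.1M$, so (R1) holds. Since $g_t(\hat x_t)\ge m_t-\omega M$,
$$\|g_t-m_tk_{\hat x_t}\|^2=\|g_t\|^2-2m_tg_t(\hat x_t)+m_t^2\le7\omega M^2 .$$
This proves (R2), because $\mu_t\le g_t+\omega M$.

By (R2) and (4.1),
$$M-\log M\le m_tk(\hat x_0,\hat x_t)+3\sqrt\omega M.$$
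Hence $k(\hat x_0,\hat x_t)\ge e^{-2}$, that is, $|\hat x_t-\hat x_0|\le2$. So $B(\hat x_t,1)\subset\mathcal X$ and $\mu_t^+=m_t$. This gives (R3) for rules (II) and (III). For rule (I), (R3) follows from (C3), (4.1) and
$$y_{j+1}\le m_j+C\log M\le m_t+C\log M,\qquad 0\le j<t.\tag{4.4}$$
∎

For the rest of this subsection we consider rules (I) and (II). Define
$$D(m)=\begin{cases}\sigma\sqrt{\log m}&\text{for (I)},\\ \lambda m^a&\text{for (II)},\end{cases}\qquad \Psi(m)=\int_2^m\frac{\sigma^2r^2}{D(r)}\,dr,\qquad\theta=\omega^{1/13}.$$
Let $T=\min\{t:Q_t\ge3M^2\}$ and $N=\lceil2\Psi(3M)\rceil$. Both $N$ and $\Psi(M)$ have order $M^3/D(M)$, and $cM^2\le N\le M^4$.

Let $S$ be the first time $t$ at which one of the following occurs:

- $t=\min(T,N)$;
- $t$ is not regular;
- $t\ge1$ and $|Z_t|>\log M$;
- $t\ge n_0$ and $\eta_t>2\bar\eta$.

Lemma 4.1 applies to $S$, and every step $j\in[n_0,S)$ is wide or narrow. By Lemma 3.4(c), narrow steps have $b=o(1)$ under rule (I). They cannot occur under rule (II), where $b\ge\Delta\ge\bar\Delta/9$.

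**Lemma 4.2.** *With high probability, $S=\min(T,N)$ and the conclusions of Lemma 4.1(c) hold for every $t\le S$.*

*Proof.* Since $\eta_j\le s_j$, we have $|\chi_j|\le Cq_j/M$. Summing (3.8) over $j\le S-2$ and using $\alpha_{S-1}^2\le1$ shows that, surely,
$$\sum_{j<S}\alpha_j^2\le CM\log M .$$
By (3.7), $m_{j+1}^2-m_j^2\ge2m_j\nu_{j+1}$. Hence
$$m_{j+1}^2-m_j^2\ge m_jG_j+\big[2m_j\alpha_jZ_{j+1}+m_jG_j(Z_{j+1}^2-1)\big]-C|Z_{j+1}|^3q_j/M .$$
The bracketed terms sum to a martingale with variance at most $CM^3\log M$. With high probability it stays within $M^{7/4}$ of zero. By Lemma 4.1(a), the cubic terms sum to at most $CM\log^3M$.

On wide steps, $m_jG_j\ge(1-C\omega^2)q_j$. On all other steps $G_j\ge0$. The first $n_0$ steps contribute $o(M^2)$ to $Q_S$. The narrow steps, which occur only under rule (I), contribute at most $CN\kappa^2\bar h^2=o(M^2)$. Therefore
$$m_t^2\ge M^2+Q_t-C\omega^2M^2\qquad\text{for all }t\le S .$$
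Lemma 4.1(c) thus applies at every $t\le S$. The three parts of Lemma 4.1 exclude all reasons for stopping other than $S=\min(T,N)$. ∎

Under rule (I) the gap $\Delta_t$ is produced by the noise. We now identify its size.

**Lemma 4.3.** *Under rule (I), write $D=D(M)$. With high probability, all but $M^{3-c'}$ steps $j\in[n_0,S)$ satisfy*
$$b_j>2(1-\theta)D\qquad\text{and}\qquad\Delta_j<(1+3\theta)D .$$

*Proof.* Let $I_{j+1}=y_{j+1}^+-y_j^+=(\tilde s_jZ_{j+1}-b_j)_+$. Then $\mathbb E_jI_{j+1}=\tilde s_j\tau(-b_j/\tilde s_j)$. By (C3) and the bound $y_{j+1}\le3M+C|Z_{j+1}|$,
$$\mathbb E\sum_{j<S}I_{j+1}\le4M.\tag{4.5}$$
The representation $\tau(-x)=\int_0^\infty r\phi(r+x)\,dr$ gives $\tau(-x)=e^{-(1+o(1))x^2/2}$ as $x\to\infty$. It also gives
$$\tau(-x-y)\le e^{-y^2/2}\tau(-x)\qquad(x,y\ge0).\tag{4.6}$$

*Small gaps.* If $b_j\le2(1-\theta)D$, then
$$\mathbb E_jI_{j+1}\ge\sigma\tau\big(-2(1-\theta)\sqrt{\log M}\big)\ge M^{-2+\theta}.$$
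By (4.5), the expected number of such steps is at most $4M^{3-\theta}$.

*Large gaps.* Put $D'=(1+2\theta)D$. Let $F$ vanish on $(-\infty,D']$ and have derivative $F'(x)=\min((x-D')_+,1)$. Fix $j\in[n_0,S)$ and abbreviate $I=I_{j+1}$, $\nu=\nu_{j+1}$ and $Z=Z_{j+1}$. Here $\tilde s=\sigma+o(1)$.

By (3.7), $\Delta_{j+1}\le\Delta+I-\nu$. Since $-\nu\le1+\nu^2$,
$$F(\Delta+I-\nu)-F(\Delta-\nu)\le J+\nu^2,\qquad J:=\min\big(I,(\Delta+I+1-D')_+\big).$$
As $F$ is nondecreasing and $F'$ is $1$-Lipschitz, it follows that
$$\mathbb E_jF(\Delta_{j+1})\le F(\Delta)-F'(\Delta)\,\mathbb E_j\nu+2\mathbb E_j\nu^2+\mathbb E_jJ.\tag{4.7}$$
We bound the last three terms in turn.

If $F'(\Delta)>0$, then $b\ge D$ and the step is wide. Lemma 3.4(d) gives $\mathbb E_j\nu\ge cq/M\ge cD/M^2\ge M^{-2}$.

By (2.2), $\mathbb E_j\nu^2\le Cq(\bar\eta^2+M^{-2})$. Summed over $j$, this is at most $C(M^2\bar\eta^2+1)\le M^{0.9}$.

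For $J$ there are two cases.

- If $\Delta\ge(1+\theta)D$, the step is wide and $b\ge(2+\theta)D$. Hence $\mathbb E_jJ\le\mathbb E_jI\le M^{-2-\theta}$.
- If $\Delta<(1+\theta)D$, then $J\le(\tilde sZ-b_+-(\theta D-1))_+$. This is immediate for $b\ge0$. For $b<0$ it follows from $\Delta\le b$, which gives $\Delta+I\le\max(0,\tilde sZ)$. By (4.6), $\mathbb E_jJ\le M^{-\theta^2/3}\,\mathbb E_jI$.

Now sum (4.7) over $j\in[n_0,S)$. We use (4.5), the bound $N\le M^3$, and $F(\Delta_{n_0})\le\bar\Delta$ on $\{n_0<S\}$. Since $F'=1$ on $[(1+3\theta)D,\infty)$, the expected number of steps with $\Delta_j\ge(1+3\theta)D$ is at most
$$M^2\big(\bar\Delta+2M^{0.9}+M^{1-\theta}+4M^{1-\theta^2/3}\big).$$
Markov's inequality completes the proof. ∎

**Proposition 4.4.** *Under rule (I) or (II), with high probability, $S=T$ and $T$ is a checkpoint with $1.9M\le m_T\le2.1M$. Moreover,*
$$|\Psi(m_t)-\Psi(M)-t|\le C\theta\,\Psi(M)\qquad\text{for all }t\le T.\tag{4.8}$$

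*Proof.* We work on the events of the preceding lemmas. Let $R_j=\sigma^2m_jq_j/(2D(m_j))$. We claim that
$$\sum_{j<S}|R_j-1|\le C\theta N.\tag{4.9}$$
The first $n_0$ terms contribute at most $Cn_0M/D(M)=o(N)$.

Under rule (II), every later step is wide and has $\Delta_j=D(m_j)$. So $R_j=1+O(\theta)$ by Lemma 3.4(d). Under rule (I), the steps that satisfy both inequalities of Lemma 4.3 are wide and have $b_j=(2+O(\theta))D(m_j)$. So again $R_j=1+O(\theta)$. The remaining steps number at most $M^{3-c'}$, and each has $R_j\le C\log^2M$. This proves (4.9).

Put $p_t=(M^2+Q_t)^{1/2}$. By Lemma 4.2, $m_t=(1+O(\omega))p_t$. The mean value theorem then gives
$$\Psi(p_{j+1})-\Psi(p_j)=(1+O(\omega))R_j,\qquad \Psi(m_t)-\Psi(p_t)=O(\omega N).$$
Summing and using (4.9) proves the inequality in (4.8) for $t\le S$. In particular $S\le\Psi(3M)+C\theta N<N$, so $S=T$.

Finally, $m_T^2=(4+O(\omega))M^2$. Condition (C1) at time $T$ follows from (R1). Condition (C2) holds with the function $g_T$, because $2\omega M^2\le\omega m_T^2$. Condition (C3) follows from (4.4) and $0\le y_0^+\le m_T$. ∎

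### 4.2. Convergence rates and comparison of incumbents

The rates hold simultaneously for the usual measures of progress. Below, $V_t$ stands for any of
$$y_t^+,\qquad f(x_t^+),\qquad f(x_t),\qquad\max_{i\le t}f(x_i),\qquad\mu_t^+.$$

**Theorem 4.5 (best observation).** *Let*
$$\ell(t)=\Big(\frac{t\sqrt{3\log t}}{\sigma}\Big)^{1/3}.$$
*For all $\sigma>0$ and $\varepsilon,\delta\in(0,1)$, there are constants $c_0,C_0>0$, independent of $d$ and $\mathcal X$, with the following property. If $T_0\ge C_0$, then with probability at least $1-\delta$, GP-EI with rule (I) satisfies*
$$(1-\varepsilon)\ell(t)\le V_t\le(1+\varepsilon)\ell(t)\qquad\text{for all }t\text{ with }\ C_0T_0\le\ell(t)^2\le c_0d.$$

**Theorem 4.6 (shifted incumbent).** *The same statement holds for rule (II) with*
$$\ell(t)=\Big(\frac{(3-a)\lambda t}{\sigma^2}\Big)^{1/(3-a)},$$
*where $C_0$ may also depend on $a$ and $\lambda$. If $a<1$, every $\lambda>0$ is allowed. If $a=1$, we require $\lambda\le\lambda_0$ for some $\lambda_0(\sigma,\varepsilon)>0$.*

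*Proof of Theorems 4.5 and 4.6.* Choose $\omega$ so that the errors $O(\theta)$ below are smaller than $\varepsilon$. Put $c_0=\omega^2/4$ and $\lambda_0=\omega^{32}/3$, and then take $C_0$ large. We may assume that the stated range of $t$ is nonempty. Time is again counted from the first evaluation.

In both cases $\Psi(\ell(t))/t\to1$. For rule (I) this follows from $\Psi(m)\sim\sigma m^3/(3\sqrt{\log m})$. Since $\Psi$ is convex and $\Psi(2)=0$,
$$\Psi(rm)\ge r\Psi(m)\qquad(r\ge1,\ m\ge2).\tag{4.10}$$

By Lemma 3.7, with probability at least $1-\delta/3$, time $T_0$ is a checkpoint of height $M_0\in[c\sqrt{T_0},\sqrt{T_0}]$ and satisfies the other conclusions of that lemma. Apply Proposition 4.4 repeatedly, as long as the current checkpoint has height $M_i\le\omega\sqrt d$.

Since $M_i\ge1.9^iM_0$, every such index has $i\le\log d$. The maximizer at the $i$th checkpoint has norm at most $2+2i$, so Assumption 2.2 supplies the required ball of radius $3$. The probability that some application fails is at most $\sum_i(1.9^iM_0)^{-c'}\le\delta/3$.

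A union bound also shows that, with probability at least $1-\delta/3$,
$$|\epsilon_j|\le2\sigma\sqrt{\log\max(j,T_0)}\qquad\text{for all }j.\tag{4.11}$$
We work on the intersection of these events.

By (4.10), the errors in (4.8) sum geometrically. So every time $j$ covered by the doublings satisfies
$$\big|\Psi(m_j)-\Psi(M_0)-(j-T_0)\big|\le C\theta\,\Psi(m_j).\tag{4.12}$$

Fix $t$ in the stated range. By (4.10) and the bound $\Psi(m)\ge cm^2$ for large $m$, a large $C_0$ ensures $T_0+\Psi(M_0)\le\theta t$. Then (4.12) gives
$$m_j\le(1+C\theta)\ell(t)<\omega\sqrt d\qquad\text{for every covered }j\le t .$$
The doublings end only when the height exceeds $\omega\sqrt d$, so $t$ itself is covered. Now (4.12) and (4.10) give $\mu_t^+=m_t=(1+O(\theta))\ell(t)$.

By Lemma 4.1(a), $y_j=(1+O(\omega))m_j$ for $T_0<j\le t$. Also $y_{T_0}^+\le M_0\le\ell(t)$. Thus both $y_t$ and $y_t^+$ equal $(1+O(\theta))\ell(t)$. By (4.11), the same holds for the three remaining choices of $V_t$. ∎

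The exponent in Theorem 4.6 decreases to $1/4$ as $a$ decreases to $-1$. Without any shift, the algorithm stalls for a correspondingly long time.

**Theorem 4.7 (posterior mean).** *For all $\sigma>0$ and $\varepsilon,\delta\in(0,1)$, there is $C_0$ with the following property. If $T_0\ge C_0$ and $d\ge C_0T_0$, then with probability at least $1-\delta$, GP-EI with rule (III) satisfies*
$$\Big|\frac{V_t}{e^{-1}\sqrt{T_0/\Lambda}}-1\Big|\le\varepsilon\qquad\text{for all }\ T_0<t\le T_0^{2-\varepsilon}.$$

*Proof.* Take $\omega$ small and $a=-1+\varepsilon/2$, so that $\bar h^2=M^{-2+\varepsilon/2}$. Start from the checkpoint of Lemma 3.7, relabeled as time $0$. Let $S$ be the first time $t$ that is not regular, has $Q_t\ge M^2$, or equals $\lfloor M^{4-\varepsilon}\rfloor$.

On the event of Lemma 4.1, part (b) and Lemma 3.4(a) give
$$Q_S\le n_0+CM^{4-\varepsilon}\bar h^2=o(M^2).$$
Part (a) gives $m_t\ge M-\log M$. So part (c) applies at every $t\le S$. Hence $S=\lfloor M^{4-\varepsilon}\rfloor$, and both $\mu_t^+=m_t$ and $y_t$ equal $(1+O(\omega))M$ for $1\le t\le S$.

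For large $T_0$ we have $M^{4-\varepsilon}\ge T_0^{2-\varepsilon}$. Lemma 3.7 and (4.11) complete the proof. ∎

We compare these rates with what any method can achieve.

**Proposition 4.8.** *For every sequential design and every $\mathcal F_t$-measurable recommendation $x\in\mathcal X$,*
$$\mathbb Ef(x)\le\sqrt{t/(1+\sigma^2)}.$$
*For large $t\le d$, the order $\sqrt t$ is attainable.*

*Proof.* We have $\mathbb Ef(x)=\mathbb E\mu_t(x)\le\mathbb E\|\mu_t\|$. By (2.1) and (2.2),
$$\mathbb E\|\mu_t\|^2=\sum_{j<t}\mathbb E\|w_j\|^2\le t/(1+\sigma^2).$$
For the second claim, evaluate $e_1,\dots,e_t$ and recommend the maximizer of $\mu_t$ over $\mathcal X$. Lemma 3.7 and this second-moment bound give $\mathbb E\mu_t^+\sim e^{-1}\sqrt{t/\Lambda}$. ∎

**Remark 4.9.** Every recommendation has posterior expected value at most $\mu_t^+$. Thus no post-processing of the data collected by classical GP-EI improves on the rate in Theorem 4.5.

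**Remark 4.10.** The bounds in [3, Theorems 4.2 and 4.6] involve the dimension only through $\max|f|$ and a posterior standard deviation, which is at most one. As stated, they would give $y_t^+\ge\max f-\frac12\max|f|-O(1)$ at some fixed $t$.

This cannot hold uniformly in $d$. By (2.1), $y_t^+$ is bounded in probability as $d\to\infty$. Meanwhile $\max f\to\infty$, and $\max f/\max|f|\to1$ by Gaussian concentration. The proofs in [3] apply a tail bound for a fixed point at the optimizer, which depends on $f$. Our argument uses only their elementary Lemma 3.3.

## 5. Illustrations of theory

The table gives the leading terms. Here $L$ is a target value with $T_0\ll L^2\ll d$.

| Incumbent | Value after $t$ evaluations | Evaluations to reach $L$ |
|---|---|---|
| $y_t^+$ | $(t\sqrt{3\log t}/\sigma)^{1/3}$ | $\sigma L^3/(3\sqrt{\log L})$ |
| $\mu_t^++\lambda$ | $(3\lambda t/\sigma^2)^{1/3}$ | $\sigma^2L^3/(3\lambda)$ |
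| $(1+\lambda)\mu_t^+$, small $\lambda$ | $\sqrt{2\lambda t}/\sigma$ | $\sigma^2L^2/(2\lambda)$ |
| Any method, in expectation | at most $\sqrt{t/(1+\sigma^2)}$ | at least $(1+\sigma^2)L^2$ |

The theorems extend to targets that are a small constant times $\sqrt d$. On the smallest ball allowed by Assumption 2.2, Dudley's entropy bound gives $\mathbb E\max f=O(\sqrt{d\log\log d})$. Such targets are therefore within a factor $O(\sqrt{\log\log d})$ of the global optimum. Classical GP-EI reaches them with $\Theta(d^{3/2}/\sqrt{\log d})$ evaluations, and the relative shift reaches them with $\Theta(d)$.

The three rules can also be compared from a common start. Fix $\varepsilon<1/2$ and let $t=\lfloor T_0^{2-\varepsilon}\rfloor$, with $T_0$ large and $d\gg t$. Then:

- a posterior-mean incumbent has reached order $t^{1/(4-2\varepsilon)}$;
- the best observation has reached order $t^{1/3}\log^{1/6}t$;
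- the relative shift has reached order $t^{1/2}$.

## 6. Conclusions

In the high-dimensional regime studied here, noisy GP-EI follows a deterministic law, and the gap between the incumbent and the best posterior mean sets its exponent. The classical algorithm needs only polynomially many evaluations. It samples too close to the posterior maximizer to be optimal, and removing the bias of its incumbent makes this worse. A small relative shift restores the optimal order.

The results assume a known SE kernel, a wide domain, exact maximization of EI and a coordinate initial design. We have not optimized the constants $c_0$, $C_0$ and $\lambda_0$. The initial design enters only through Lemma 3.7. Arbitrary initial designs, Matérn kernels, length scales that grow with $d$, and the behavior beyond height $\sqrt{c_0d}$ remain open. We conjecture that the incumbent $\mu_t^+$ gives exactly the order $t^{1/4}$.
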